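\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KD}{\mathcal{K}_1(\mathbb{D})}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Sharp Dictionary Sizes for Randomized Greedy Training\\ of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized orthogonal greedy algorithm of Xu and Xu trains a shallow $\operatorname{ReLU}^k$ network by selecting, at each of $n$ iterations, the best of $N$ freshly sampled neurons. They proved that $N\gtrsim n^{(d+2k+1)/2}\log n$ candidates preserve the optimal $L^2$ convergence rate for smooth, strongly convex energies. We determine the smallest possible exponent. For every smooth convex energy on $H^m(\Omega)$ with a minimizer in the variation space, the same algorithm attains the optimal rate with $N=n^{\kappa}$, where
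\[
\kappa=\max\Big\{\frac{d}{2s},\ \frac{2s-d}{2s+3d}\Big\},\qquad s=k-m+\frac12 .
\]
A logarithmic factor enters our bound only when $2s=3d$. Lower bounds show that $\kappa$ cannot be decreased for any $d\ge2$ and $k\ge m$. We also show that the optimal size of a fixed dictionary has order $n^{1+d/(2s)}$. Resampling therefore always saves a power of $n$, and it saves exactly a factor of order $n$ when $2s<3d$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational neural network methods for partial differential equations, such as the deep Ritz method~\cite{EY} and the finite neuron method~\cite{Xu}, minimize an energy $E$ over a class of networks. The energy is often convex, but its dependence on the network parameters is not. For this reason it is hard to prove that a training procedure reaches the accuracy predicted by approximation theory.

For shallow networks, the orthogonal greedy algorithm (OGA) has such a guarantee. Its classical rate is $n^{-1/2}$ after $n$ iterations~\cite{DT}. Siegel and Xu~\cite{SXoga} and Li and Siegel~\cite{LS} showed that the error is controlled by the entropy of the convex hull of the dictionary. For $\operatorname{ReLU}^k$ neurons in $H^m(\Omega)$, $\Omega\subset\R^d$, this gives the optimal approximation rate $n^{-\alpha}$ of~\cite{SX}, where
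\begin{equation}\label{eq:exponents}
s=k-m+\frac12,\qquad \beta=\frac sd,\qquad \alpha=\frac12+\beta .
\end{equation}
Xu and Xu~\cite{XX} obtained the corresponding energy rate $n^{-2\alpha}$ for smooth convex $E$, and Li and Zhang~\cite{LZ} recently proved entropy estimates in $L^p$ and Sobolev spaces. These results require every selected neuron to achieve a prescribed fraction of the largest correlation with the gradient. This is the weak greedy condition of Temlyakov~\cite{Tem}.

In computations the search is restricted to $N$ candidate neurons~\cite{SHJHX}, so one needs to know how large $N$ must be. Xu and Xu~\cite{XX} proposed drawing new random candidates at each iteration, as Cohen, Dahmen, DeVore and Nichols~\cite{CDDN} had done for reduced bases. For $m=0$ and an $L$-smooth, $\mu$-strongly convex energy, their main theorem \cite[Theorem~5.2]{XX} gives the optimal rate with probability $1-\eta$ if
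\begin{equation}\label{eq:XX}
N\gtrsim (L/\mu)^{d/2}\,n^{(d+2k+1)/2}\log(n/\eta).
\end{equation}
We know of no smaller sufficient size for this algorithm in the literature. Their bound for a fixed grid \cite[Theorem~5.1]{XX} is~\eqref{eq:XX} without the logarithm. Hence the two bounds do not explain the large advantage of randomization in their experiments.

In this paper we find the sharp exponents for both discretizations, without changing the algorithms and without assuming strong convexity. Suppose first that $2s<3d$, which for fixed $k$ holds in all large dimensions. Theorem~\ref{thm:random} then gives, for all $n,N\ge1$,
\[
\Ex\,[E(u_n)-E(u)]\le CL\|u\|_{\KD}^2\big(n^{-2\alpha}+(nN)^{-2\beta}\big).
\]
In the worst case, even the best linear combination of all $nN$ candidates has an error as large as the second term. Condition~\eqref{eq:XX} can thus be replaced by
\[
N\ge n^{d/(2(k-m)+1)}\log(\ee/\eta).
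\]
For $2s>3d$ there is a second obstruction, and the critical exponent becomes $(2s-d)/(2s+3d)$. A fixed dictionary needs order $n^{1+d/(2s)}$ elements in every case, and a grid of this size suffices. Table~\ref{tab} compares the exponents for several of the $L^2$ examples in~\cite{XX}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$(d,k)$ & $(2,1)$ & $(3,1)$ & $(4,4)$ & $(10,1)$ & $(10,4)$\\ \hline
Fixed or randomized, \cite{XX} & $5/2$ & $3$ & $13/2$ & $13/2$ & $19/2$\\
Fixed, Theorem~\ref{thm:det} & $5/3$ & $2$ & $13/9$ & $13/3$ & $19/9$\\
Randomized, Theorem~\ref{thm:random} & $2/3$ & $1$ & $4/9$ & $10/3$ & $10/9$\\ \hline
\end{tabular}
\caption{Exponent of $n$ in the sufficient dictionary size for $m=0$. The last two rows are sharp.}
\label{tab}
\end{table}

The improvement for fixed grids comes from the higher-order smoothness of the dictionary, which was identified in~\cite{SX}. For the further gain from resampling, we do not verify the weak greedy condition at each iteration. Instead we show that an iteration which is likely to fail still makes progress, because a good candidate has little competition when it does appear. A bounded number of such selections in a cell of the parameter space controls the correlations on that cell from then on. A chaining argument over scales and iterations turns this into an error bound. A similar saving by the number of iterations is known for stochastic greedy maximization of submodular functions~\cite{Mir}, but our objective is not submodular in general. For the subsampled Frank--Wolfe method, the bound in~\cite{KPA} offsets a smaller sample by proportionally more iterations.

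Section~\ref{sec:models} describes the setting, and Section~\ref{sec:greedy} collects estimates that hold for any selection rule. Section~\ref{sec:discrete} introduces the two discretizations. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

\section{Neural network optimization}\label{sec:models}

This section fixes the notation and records the one property of the dictionary on which the upper bounds depend.

\subsection{Shallow networks and the model problem}

Let $d\ge2$ and $k\ge m\ge0$ be integers. Let $\Omega\subset\R^d$ be a bounded domain, and let $V=H^m(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\sigma_k(t)=\max(0,t)^k$, where $\sigma_0$ is the Heaviside function. Choose an interval $[b_-,b_+]$ containing $\pm|x|$ for all $x\in\Omega$. As in~\cite{XX}, neurons are parametrized by the box
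\[
R=[0,\pi]^{d-2}\times[0,2\pi]\times[b_-,b_+].
\]
For $\theta=(\phi,b)\in R$, let $\omega\in S^{d-1}$ have hyperspherical coordinates $\phi$, that is, $\omega_i=\cos\phi_i\prod_{j<i}\sin\phi_j$ for $i<d$ and $\omega_d=\prod_{j<d}\sin\phi_j$. We set
\[
g_\theta(x)=\sigma_k(\omega\cdot x+b),\qquad \D=\{\pm g_\theta:\theta\in R\}.
\]
The map $\theta\mapsto g_\theta$ is continuous into $V$ by dominated convergence. The variation norm $\|\cdot\|_{\KD}$ is the gauge of the closed convex hull of $\D$. By weak-$*$ compactness, every $u\in\KD$ is the integral of $g_\theta$ against a signed measure of total variation at most $\|u\|_{\KD}$. Hence there is a probability measure $\nu$ on $R$, depending only on $u$, such that
\begin{equation}\label{eq:nu}
|\langle u,r\rangle|\le\|u\|_{\KD}\int_R|F_r|\,d\nu\quad(r\in V),\qquad\text{where } F_r(\theta):=\langle g_\theta,r\rangle .
\end{equation}

Throughout, $E\colon V\to\R$ is convex and $L$-smooth, meaning that $\nabla E$ is $L$-Lipschitz, and $E$ has a minimizer $u\in\KD$. The letters $C,c,C_1,c_1,\dots$ denote positive constants depending only on $d,k,m,\Omega$ and $b_\pm$, unless another dependence is indicated.

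\subsection{Smoothness of the dictionary}

Let $\rho$ be the uniform probability measure on $R$. For $l\ge0$ we divide $R$ into $2^{dl}$ congruent closed boxes by cutting each side into $2^l$ equal parts. These are the \emph{cells of level $l$}. We write $\|F\|_Q=\sup_Q|F|$. Let $\Pi$ be the space of polynomials in $\theta$ of degree at most $q:=k-m$, and let $D=\dim\Pi$. The next lemma is a form of the smooth parametrization property from~\cite{SX}.

\begin{lemma}\label{lem:poly}
For each cell $Q$ of level $l$ there is a polynomial $P(\theta)$ of degree at most $q$, with coefficients in $V$, such that $\|g_\theta-P(\theta)\|\le C2^{-sl}$ on $Q$. In particular, for each $r\in V$ there is $p\in\Pi$ with $\|F_r-p\|_Q\le C2^{-sl}\|r\|$.
\end{lemma}

\begin{proof}
The map $v\mapsto(\partial^{\mathbf a}v)_{|\mathbf a|\le m}$ identifies $V$ with a closed subspace of a product of $L^2$ spaces. It suffices to approximate each derivative in $L^2(\Omega)$ and then project onto this subspace. Now $\partial^{\mathbf a}g_\theta$ is a constant multiple of $\omega^{\mathbf a}\sigma_{k-|\mathbf a|}(\omega\cdot x+b)$.

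Put $h=2^{-l}$. Let $\Sigma$ be the set of $x\in\Omega$ for which $\omega\cdot x+b$ vanishes at some $\theta\in Q$. For $x\in\Sigma$ we have $|\omega\cdot x+b|\le Ch$ for all $\theta\in Q$. Hence $|\Sigma|\le Ch$, and $|\partial^{\mathbf a}g_\theta|\le Ch^q$ on $\Sigma$. On $\Sigma$ we approximate by zero, with $L^2$ error at most $Ch^{q+1/2}$. For $x\notin\Sigma$, the function $\theta\mapsto\partial^{\mathbf a}g_\theta(x)$ is smooth on $Q$, with derivatives bounded uniformly in $x$ and $Q$. Its Taylor polynomial of degree $q$ has error at most $Ch^{q+1}$.
\end{proof}

\section{Orthogonal greedy algorithms}\label{sec:greedy}

Both algorithms analyzed in \cite[Section~5]{XX} are instances of Algorithm~\ref{alg}. As there, we assume that inner products are exact and that the minima over $H_j$ are attained. Ties are broken by any measurable rule.

\begin{algorithm}[ht]
\caption{OGA with finite candidate sets $G_1,G_2,\ldots\subset R$}\label{alg}
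\begin{algorithmic}
\State Set $u_0=0$ and $H_0=\{0\}$.
\For{$j=1,2,\dots$}
\State Choose $\theta_j\in G_j$ maximizing $|\langle g_\theta,\nabla E(u_{j-1})\rangle|$ over $\theta\in G_j$.
\State Let $u_j$ minimize $E$ over $H_j=\spn\{g_{\theta_1},\dots,g_{\theta_j}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The case $u=0$ is trivial. Otherwise, replacing $E(v)$ by $E(Bv)/(LB^2)$ with $B=\|u\|_{\KD}$ leaves the selected neurons unchanged. In all lemmas and proofs for the upper bounds we therefore assume $L=\|u\|_{\KD}=1$. We write
\[
e_j=E(u_j)-E(u),\qquad r_j=\nabla E(u_j),\qquad F_j=F_{r_j}.
\]
The sequence $e_j$ is nonincreasing, and $e_0\le\frac12\|u\|^2\le C$.

\begin{lemma}\label{lem:energy}
The function $F_j$ vanishes at $\theta_1,\dots,\theta_j$, and
\[
e_j\le\int_R|F_j|\,d\nu,\qquad \|r_j\|^2\le2e_j,\qquad \|r_i-r_j\|^2\le2|e_i-e_j| .
\]
\end{lemma}

\begin{proof}
Optimality gives $r_j\perp H_j$. By convexity, $e_j\le\langle r_j,u_j-u\rangle=-\langle r_j,u\rangle$, and we apply~\eqref{eq:nu}. A convex $1$-smooth functional satisfies \cite[Theorem~2.1.5]{Nes}
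\[
E(v)\ge E(w)+\langle\nabla E(w),v-w\rangle+\tfrac12\|\nabla E(v)-\nabla E(w)\|^2 .
\]
The last two bounds follow by taking $(v,w)=(u_j,u)$, and $(v,w)=(u_i,u_j)$ with $i<j$.
\end{proof}

The following estimate is due to Li and Siegel \cite[Lemma~2.1]{LS}, combined with the entropy bound of~\cite{SX}. We include a short proof.

\begin{lemma}\label{lem:volume}
Let $v_1,\dots,v_K\in\D$ and $d_i=\dist(v_i,\spn\{v_1,\dots,v_{i-1}\})$. Then $(d_1\cdots d_K)^{1/K}\le CK^{-\beta}$.
\end{lemma}

\begin{proof}
Let $\varsigma_1\ge\dots\ge\varsigma_K$ be the singular values of the map $\R^K\to V$ with columns $v_i$. Then $\prod d_i=\prod\varsigma_i$ and $\sum\varsigma_i^2\le CK$. By Lemma~\ref{lem:poly}, $\D$ lies within distance $C2^{-sl}$ of a subspace of dimension at most $D2^{dl}$. Hence $\sum_{i>D2^{dl}}\varsigma_i^2\le CK2^{-2sl}$. Taking the largest $l$ with $D2^{dl}\le i/2$, or using the first bound if there is none, we get $\varsigma_i\le CK^{1/2}i^{-\alpha}$. The claim follows from $K!\ge(K/\ee)^K$.
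\end{proof}

For $\eps>0$, we say that an index $j\ge0$ belongs to \emph{phase $\eps$} if $\eps^2<e_j\le4\eps^2$. For such $j$, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:phase}
\|F_j\|_R\ge\int_R|F_j|\,d\nu>\eps^2,\qquad\|r_j\|^2\le8\eps^2 .
\end{equation}
Given $\gamma\in(0,1)$, we call $j$ \emph{successful} if in addition $|F_j(\theta_{j+1})|>\gamma\eps^2$. The argument of \cite{LS,XX} applies to the successful indices alone, whatever happens at the others.

\begin{lemma}\label{lem:success}
Phase $\eps$ contains at most $C(\gamma\eps)^{-1/\alpha}$ successful indices.
\end{lemma}

\begin{proof}
Let $j_1<\dots<j_K$ be successful, and define $d_i$ as in Lemma~\ref{lem:volume} with $v_i=g_{\theta_{j_i+1}}$. Let $\bar v_i$ be the component of $v_i$ orthogonal to $H_{j_i}$. Then $\|\bar v_i\|\le d_i$ and $|\langle r_{j_i},\bar v_i\rangle|>\gamma\eps^2$. A line search from $u_{j_i}$ along $\bar v_i$ shows that $e_{j_i}-e_{j_i+1}\ge\gamma^2\eps^4/(2d_i^2)$. Summing, and using the arithmetic--geometric mean inequality and Lemma~\ref{lem:volume}, we obtain $4\eps^2\ge c\gamma^2\eps^4K^{2\alpha}$.
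\end{proof}

\section{Discretized dictionaries}\label{sec:discrete}

We next describe the two choices of candidate sets. For each, we bound $F_r$ in terms of the values that the algorithm can see.

\subsection{Deterministic discretization}

Here $G_j=G$ is a fixed set of $N$ points, with fill distance $h_G=\max_{\theta\in R}\dist(\theta,G)$. A uniform grid has $h_G\le CN^{-1/d}$. The following is a standard sampling inequality argument; compare~\cite{NWW}.

\begin{lemma}\label{lem:grid}
For every $r\in V$ we have $\|F_r\|_R\le2\max_G|F_r|+Ch_G^s\|r\|$.
\end{lemma}

\begin{proof}
Let $A$ be a large constant. If $Ah_G>1$, the claim follows from $\|F_r\|_R\le C\|r\|$. Otherwise choose $l$ with $Ah_G\le2^{-l}<2Ah_G$, and let $Q$ be a cell of level $l$. Every point of $Q$ is within $(1+\sqrt d)h_G$ of $G\cap Q$. Since $\|\nabla p\|_Q\le C2^l\|p\|_Q$ for $p\in\Pi$, we have $\|p\|_Q\le2\max_{G\cap Q}|p|$ once $A$ is large. Now apply Lemma~\ref{lem:poly}.
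\end{proof}

\subsection{Random discretization}

In the \emph{randomized OGA}, each $G_j$ consists of $N$ independent samples from $\rho$, drawn independently of the past. We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}: if $Q\subset\R^d$ is a convex body, $S\subset Q$ has positive measure and $p\in\Pi$, then $\|p\|_Q\le(4d|Q|/|S|)^q\|p\|_S$. With $c_0=\frac12(32d)^{-q}$, it implies that for every cell $Q$
\begin{equation}\label{eq:remez}
\rho\{\theta\in Q:|p(\theta)|<c_0\|p\|_Q\}\le\rho(Q)/8\qquad(p\in\Pi).
\end{equation}
We say that points $z_1,\dots,z_D\in Q$ \emph{resolve} $Q$ if there are $p_1,\dots,p_D\in\Pi$ with
\[
\|p_i\|_Q=1,\qquad |p_i(z_i)|\ge c_0,\qquad p_i(z_{i'})=0\quad(i'<i).
\]

\begin{lemma}\label{lem:local}
Let $r\in V$ and $\lambda\ge0$, and let $Q$ be a cell of level $l$.
\begin{enumerate}
\item[(a)] If $|F_r|\le\lambda$ on at least half of $Q$, then $\|F_r\|_Q\le C_1(\lambda+2^{-sl}\|r\|)$.
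\item[(b)] If $F_r$ vanishes at points that resolve $Q$, then $\|F_r\|_Q\le C_12^{-sl}\|r\|$.
\item[(c)] If $F_r\not\equiv0$, then $\rho\{|F_r|>c_1\|F_r\|_R\}\ge c\,(\|F_r\|_R/\|r\|)^{1/\beta}$, where $c_1=1/(2C_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be as in Lemma~\ref{lem:poly}. In case (a), by~\eqref{eq:remez} there is a point of $Q$ at which $|F_r|\le\lambda$ and $|p|\ge c_0\|p\|_Q$. Hence $c_0\|p\|_Q\le\lambda+C2^{-sl}\|r\|$.

In case (b), the matrix $(p_i(z_{i'}))$ is triangular. Its entries have modulus at most $1$, and its diagonal entries have modulus at least $c_0$. So the $p_i$ form a basis of $\Pi$ and the inverse matrix is bounded by a constant. Thus $\|p\|_Q\le C\max_i|p(z_i)|\le C2^{-sl}\|r\|$.

For (c), take the least $l\ge0$ with $C_12^{-sl}\|r\|\le\|F_r\|_R/4$. Then $2^{-sl}\ge c\|F_r\|_R/\|r\|$; for $l=0$ this holds because $\|F_r\|_R\le C\|r\|$. Consider a cell of level $l$ containing a maximum point of $|F_r|$. By (a), $|F_r|$ exceeds $c_1\|F_r\|_R$ on at least half of this cell, which is a set of measure at least $2^{-dl}/2$.
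\end{proof}

\section{Analysis of dictionary sizes}\label{sec:analysis}

We begin with a fixed dictionary.

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg} with $G_j=G$ satisfies
\[
E(u_n)-E(u)\le CL\|u\|_{\KD}^2\big(n^{-\alpha}+h_G^s\big)^2,\qquad n\ge1 .
\]
In particular, a uniform grid with $N\ge n^{1+d/(2s)}$ points gives the rate $n^{-2\alpha}$.
\end{theorem}

\begin{proof}
Let $\eps=C_*(n^{-\alpha}+h_G^s)$ with $C_*$ large, and suppose that $e_n>\eps^2$. Each $j<n$ then belongs to a phase $2^i\eps$ with $i\ge0$. By~\eqref{eq:phase} and Lemma~\ref{lem:grid}, it is successful with $\gamma=1/4$. Lemma~\ref{lem:success} gives $n\le C\sum_{i\ge0}(2^i\eps)^{-1/\alpha}\le CC_*^{-1/\alpha}n$, which is false for large $C_*$.
\end{proof}

We turn to the randomized OGA. Define $\psi(M)=M^{-\beta}$ for $0<M\le1$, and for $M\ge1$ let
\begin{equation}\label{eq:psi}
\psi(M)=\begin{cases}
M^{-\beta},&\beta<3/2,\\
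M^{-3/2}(1+\log M),&\beta=3/2,\\
M^{-3/4-\beta/2},&\beta>3/2.
\end{cases}
\end{equation}
This function is decreasing, and
\begin{equation}\label{eq:psiprop}
\psi(M)\ge M^{-\beta},\qquad\psi(M/a)\le a^\beta\psi(M)\quad(a\ge1).
\end{equation}

Let $\mathcal F_j$ be the history of the first $j$ iterations. Fix $\eps>0$ and $\gamma\le c_1$, and put $\lambda=\gamma\eps^2$. For $j$ in phase $\eps$, let $A_j=\{\theta:|F_j(\theta)|>\lambda\}$. The conditional probability, given $\mathcal F_j$, that $j$ is not successful is
\begin{equation}\label{eq:pi}
\pi_j=(1-\rho(A_j))^N\le\exp(-c_2N\eps^{1/\beta}),
\end{equation}
by~\eqref{eq:phase} and Lemma~\ref{lem:local}(c). We call $j$ \emph{quiet} if $\pi_j\ge\ee^{-6}$. An index that is not quiet is likely to be successful, so the main task is to count the quiet indices.

For the analysis only, we attach to every cell $Q$ a list of selected points, initially empty. While the list is $(z_1,\dots,z_a)$ with $a<D$, we keep a polynomial $p_{a+1}\in\Pi$ that vanishes on the list and has $\|p_{a+1}\|_Q=1$, chosen measurably. When the algorithm selects a point $\theta\in Q$ with $|p_{a+1}(\theta)|\ge c_0$, we append it. The cell is \emph{resolved at $j$} if its list has length $D$ after $j$ iterations. In that case the list resolves $Q$, and $F_{j'}$ vanishes on it for all $j'\ge j$. For $j$ in phase $\eps$, we say that $Q$ is \emph{active at $j$} if it is not resolved at $j$ and $\rho(A_j\cap Q)>\rho(Q)/4$. Being in phase $\eps$, quiet, resolved or active at $j$ is determined by $\mathcal F_j$.

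\begin{lemma}\label{lem:active}
Let $j_0$ be a stopping time and let $Q$ be a cell of level $l$. Let $\tau_Q$ be the number of quiet indices $j\ge j_0$ in phase $\eps$ at which $Q$ is active. Then
\[
\Ex[\tau_Q^2\mid\mathcal F_{j_0}]^{1/2}\le C_2\,2^{dl}/N,
\]
where $C_2\ge1$ does not depend on $\eps$ or $\gamma$.
\end{lemma}

\begin{proof}
Let $j$ be such an index, and let $p$ be the current polynomial of $Q$. By~\eqref{eq:remez}, the set $S=\{\theta\in A_j\cap Q:|p(\theta)|\ge c_0\}$ has measure at least $2^{-dl}/8$. If one candidate lies in $S$ and the other $N-1$ lie outside $A_j$, then that candidate is selected and the list of $Q$ grows. Given $\mathcal F_j$, this has probability
\[
N\rho(S)(1-\rho(A_j))^{N-1}\ge\ee^{-6}N2^{-dl}/8=:\pi .
\]
If $\pi>1$, no such index exists. Otherwise, for each $a<D$, the number of such indices at which the list has length $a$ exceeds an integer $i$ with conditional probability at most $(1-\pi)^i$. Its second moment is therefore at most $2/\pi^2$. The triangle inequality gives the bound $\sqrt2D/\pi$.
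\end{proof}

Thus a given cell is rarely active. Different cells may, however, be active at different times. The next lemma handles this by comparing each iterate with nearby iterates at which the relevant cells are not active.

\begin{lemma}\label{lem:quiet}
There are constants $\gamma,c_3\in(0,1)$, with $\gamma\le c_1$, for which the following holds. Let $\tau(\eps)$ be the number of quiet indices in phase $\eps$. If $T$ is a positive integer with $\psi(NT)\le c_3\eps$, then
\[
\Prob(\tau(\eps)\ge aT)\le2^{-a},\qquad a=0,1,2,\dots
\]
\end{lemma}

\begin{proof}
Let $j_0$ be a stopping time, and let $\mathcal A$ be the event that phase $\eps$ contains at least $T$ quiet indices $j\ge j_0$. We show that $\Prob(\mathcal A\mid\mathcal F_{j_0})\le1/2$. The lemma then follows by induction on $a$, taking for $j_0$ the $(aT+1)$st quiet index of the phase. Below, probabilities and expectations are conditional on $\mathcal F_{j_0}$, and the constants $C$ do not depend on $\gamma$ or $c_3$.

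We may assume $\eps^2<e_0\le C$, since otherwise the phase is empty. Put $M=NT$. By~\eqref{eq:psiprop}, $M\ge(c_3\eps)^{-1/\beta}\ge16C_2$ if $c_3$ is small. Let $l_0\ge0$ be the largest integer with $16C_22^{2dl_0}\le M$, and let $l_1>l_0$ be the least integer with $2^{dl_1}\ge M$. Let $Y$ be the sum of $\tau_Q$ over the cells of level $l_0$. Lemma~\ref{lem:active} gives $\Ex Y\le T/16$, so
\begin{equation}\label{eq:Y}
\Prob(Y>T/4)\le1/4 .
\end{equation}
In Steps 1 and 2 we fix an outcome in $\mathcal A\cap\{Y\le T/4\}$.

\emph{Step 1: regular positions.}
Number the first $T$ quiet indices $j\ge j_0$ of the phase by the \emph{positions} $i=1,\dots,T$. Write $\hat r_i,\hat F_i,\hat e_i$ for the corresponding $r_j,F_j,e_j$. For integers $i\notin[1,T]$, put $\hat r_i=0$ and $\hat F_i=0$, and declare that no cell is active at $i$. Put $\hat e_i=8\eps^2$ for $i\le0$ and $\hat e_i=0$ for $i>T$. Then $\hat e_i$ is nonincreasing, and Lemma~\ref{lem:energy} gives $\|\hat r_i-\hat r_{i'}\|^2\le2|\hat e_i-\hat e_{i'}|$ for all $i,i'\in\mathbb Z$.

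Consider the positions $i\in[1,T]$ for which some $i'>i$ satisfies $\hat e_i-\hat e_{i'}>64\eps^2(i'-i)/T$. Working from left to right, we can cover them by disjoint intervals $[i,i')$ of this kind. The total decrease of $\hat e$ is $8\eps^2$, so there are at most $T/8$ such positions. The same holds with left and right exchanged. We discard both sets, and also the at most $Y\le T/4$ positions at which some cell of level $l_0$ is active. There remains a set $J\subset[1,T]$ with $|J|\ge T/2$ and
\begin{equation}\label{eq:regular}
\|\hat r_i-\hat r_{i'}\|^2\le128\,\eps^2|i-i'|/T\qquad(i\in J,\ i'\in\mathbb Z).
\end{equation}

\emph{Step 2: chaining.}
Fix $\theta\in R$. Let $Q_l$ be a cell of level $l$ containing $\theta$, chosen by a fixed rule, and put $B_l=\tau_{Q_{l_0}}+\dots+\tau_{Q_l}$. For each $i\in J$ we construct integers $i=i_{l_0},i_{l_0+1},\dots,i_{l_1}$ such that $Q_l$ is not active at $i_l$.

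If $i_{l-1}\notin[1,T]$, put $i_l=i_{l-1}$. Otherwise, start at $i_{l-1}$ and move forward if $Q_{l-1}$ is resolved there, and backward if it is not. Let $i_l$ be the first integer reached, possibly $i_{l-1}$ itself, at which neither $Q_{l-1}$ nor $Q_l$ is active. Then $|i_l-i_{l-1}|\le\tau_{Q_{l-1}}+\tau_{Q_l}$. So both $i_{l-1}$ and $i_l$ are within $2B_l$ of $i$, and~\eqref{eq:regular} gives
\[
\|\hat r_{i_l}-\hat r_{i_{l-1}}\|\le32\,\eps\,(B_l/T)^{1/2}.
\]

After a forward move, $\hat F_{i_l}$ and $\hat F_{i_{l-1}}$ both vanish on the list that resolves $Q_{l-1}$. After a backward move, each of the two functions either is zero or belongs to a position at which $Q_{l-1}$ is neither resolved nor active. Each then exceeds $\lambda$ in modulus on at most a quarter of $Q_{l-1}$. Their difference is therefore bounded by $2\lambda$ on at least half of $Q_{l-1}$. Applying Lemma~\ref{lem:local}(b) or (a) to the difference, we obtain in both cases
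\begin{equation}\label{eq:link}
|\hat F_{i_l}(\theta)-\hat F_{i_{l-1}}(\theta)|\le C\big(\lambda+2^{-sl}\eps\,(B_l/T)^{1/2}\big).
\end{equation}
Since $Q_{l_1}$ is not active at $i_{l_1}$, the same lemma and~\eqref{eq:phase} give $|\hat F_{i_{l_1}}(\theta)|\le C(\lambda+2^{-sl_1}\eps)$.

If none of $Q_{l_0},\dots,Q_l$ is active at $i$, then $i_{l_0}=\dots=i_l$. Hence the left side of~\eqref{eq:link} is nonzero for at most $B_l$ of the starting positions $i\in J$. Summing along the chains, we find
\begin{equation}\label{eq:Z}
\frac1T\sum_{i\in J}|\hat F_i(\theta)|\le CZ(\theta),\qquad
Z(\theta):=\lambda+2^{-sl_1}\eps+\sum_{l=l_0+1}^{l_1}\Big(\lambda\frac{B_l}T+2^{-sl}\eps\Big(\frac{B_l}T\Big)^{3/2}\Big).
\end{equation}

\emph{Step 3: averaging.}
The set $J$ does not depend on $\theta$. Integrating~\eqref{eq:Z} against $\nu$ and using~\eqref{eq:phase}, we see that
\begin{equation}\label{eq:event}
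\eps^2\le C\int_RZ\,d\nu\qquad\text{on }\mathcal A\cap\{Y\le T/4\}.
\end{equation}
The variable $Z(\theta)$ is defined for every outcome. Lemma~\ref{lem:active} gives $\Ex[(B_l/T)^2]^{1/2}\le C2^{dl}/M$. Since $M\le2^{dl_1}\le2^dM$, it follows that
\[
\Ex Z(\theta)\le C\lambda+C\eps\Big(M^{-\beta}+M^{-3/2}\sum_{l=l_0+1}^{l_1}2^{dl(3/2-\beta)}\Big).
\]
For $\beta<3/2$ the last sum is at most $CM^{3/2-\beta}$. For $\beta=3/2$ it is at most $C(1+\log M)$. For $\beta>3/2$ it is at most $CM^{3/4-\beta/2}$, because $2^{dl_0}\ge cM^{1/2}$. In every case
\[
\Ex Z(\theta)\le C\big(\lambda+\eps\psi(M)\big)\le C(\gamma+c_3)\eps^2 .
\]
The measure $\nu$ is deterministic. By Markov's inequality, the inequality in~\eqref{eq:event} therefore has probability at most $C(\gamma+c_3)$. This is at most $1/4$ for small $\gamma$ and $c_3$. Together with~\eqref{eq:Y}, it gives $\Prob(\mathcal A)\le1/2$.
\end{proof}

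We can now prove the main result. Set
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\frac d{2s},\ \frac{2s-d}{2s+3d}\Big\}.
\end{equation}
The first entry is the larger one exactly when $2s<3d$, that is, when $\beta<3/2$.

\begin{theorem}\label{thm:random}
Let $E$ be convex and $L$-smooth on $H^m(\Omega)$, with a minimizer $u\in\KD$. For all $n,N\ge1$ and $\eta\in(0,1)$, the randomized OGA satisfies, with probability at least $1-\eta$,
\begin{equation}\label{eq:main}
E(u_n)-E(u)\le CL\|u\|_{\KD}^2\Big(n^{-\alpha}+\psi\Big(\frac{nN}{\log(\ee/\eta)}\Big)\Big)^2 .
\end{equation}
Moreover, $\Ex[E(u_n)-E(u)]\le CL\|u\|_{\KD}^2(n^{-\alpha}+\psi(nN))^2$. In particular, suppose that
\begin{equation}\label{eq:size}
N\ge n^\kappa\log(\ee/\eta),
\end{equation}
with an additional factor $(1+\log n)^{2/3}$ on the right if $2s=3d$. Then, with probability at least $1-\eta$,
\[
E(u_n)-E(u)\le CL\|u\|_{\KD}^2\,n^{-1-\frac{2(k-m)+1}d}.
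\]
If $E$ is also $\mu$-strongly convex, then $\|u-u_n\|\le C\sqrt{L/\mu}\,\|u\|_{\KD}\,n^{-\alpha}$ on the same event.
\end{theorem}

\begin{proof}
Fix $\gamma$ and $c_3$ as in Lemma~\ref{lem:quiet}. Put $t=\log(\ee/\eta)\ge1$ and
\[
\eps=C_*\big(n^{-\alpha}+\psi(nN/t)\big),\qquad\eps_i=2^i\eps\quad(i\ge0),
\]
where $C_*\ge1/c_3$ is a large constant. If $e_n>\eps^2$, then each of the indices $0,\dots,n-1$ belongs to exactly one phase $\eps_i$. We count three kinds of indices in these phases.

\emph{Successful indices.} By Lemma~\ref{lem:success}, there are at most $C\sum_i(\gamma\eps_i)^{-1/\alpha}\le n/4$ of them if $C_*$ is large.

\emph{Indices that are neither successful nor quiet.} By~\eqref{eq:psiprop}, $c_2N\eps^{1/\beta}\ge c_2C_*^{1/\beta}t/n\ge6t/n$ for large $C_*$. By~\eqref{eq:pi}, the conditional probability given $\mathcal F_j$ that $j$ is of this kind is at most $\exp(-6\max\{1,t/n\})$. A union bound over subsets of $\{0,\dots,n-1\}$ shows that $n/2$ or more of these indices are of this kind with probability at most
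\[
2^n\exp(-3\max\{n,t\})\le\ee^{-t}.
\]

\emph{Quiet indices.} By~\eqref{eq:pi}, only phases with $c_2N\eps_i^{1/\beta}\le6$ can contain a quiet index, so we consider only these $i$. Put
\[
x_i=(c_3C_*2^i)^{-1/\beta}\,n/t,\qquad T_i=\lceil x_i\rceil,\qquad a_i=\lceil2t\rceil+i+1 .
\]
By~\eqref{eq:psiprop}, $(Nx_i)^{-\beta}\le\psi(Nx_i)\le c_3\eps_i$. Hence $x_i\ge(N\eps_i^{1/\beta})^{-1}\ge c_2/6$, and so $T_i\le Cx_i$. Also $\psi(NT_i)\le c_3\eps_i$, so Lemma~\ref{lem:quiet} applies. Outside an event of probability $\sum_i2^{-a_i}\le\ee^{-t}$, the total number of quiet indices is at most
\[
\sum_ia_iT_i\le C\sum_{i\ge0}(t+i)x_i\le C(c_3C_*)^{-1/\beta}n\le n/4
\]
for large $C_*$.

With probability at least $1-2\ee^{-t}\ge1-\eta$, the three counts add up to less than $n$. Then $e_n\le\eps^2$, which is~\eqref{eq:main}. Since $\psi(nN/t)\le t^\beta\psi(nN)$, integrating the tail gives the bound in expectation. Under~\eqref{eq:size}, formula~\eqref{eq:psi} gives $\psi(nN/t)\le Cn^{-\alpha}$. The last claim follows from $\frac\mu2\|u-u_n\|^2\le E(u_n)-E(u)$.
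\end{proof}

\begin{remark}
Condition~\eqref{eq:size} involves neither $L/\mu$ nor any unknown constant. If $2(k-m)+1>d$, then $\kappa<1$, so the dictionary may be asymptotically smaller than the network being trained. In contrast to~\cite{XX}, we do not compare the constant in the error bound with that of the exact OGA.
\end{remark}

\section{Sharpness of the dictionary sizes}\label{sec:lower}

This section shows that the exponents in Theorems~\ref{thm:det} and~\ref{thm:random} cannot be lowered. We need functionals whose correlation with the dictionary is concentrated near one hyperplane. For $\theta,\theta'\in R$ with weights and biases $(\omega,b)$ and $(\omega',b')$, define the pseudometric
\[
\Delta(\theta,\theta')=\min_\pm|(\omega,b)\pm(\omega',b')| .
\]

\begin{lemma}\label{lem:packet}
There are a closed cube $U\subset R$ and $h_0>0$ with the following properties. On $U$, $\Delta$ is equivalent to the Euclidean distance, and $\rho\{\theta:\Delta(\theta,\xi)<t\}\le Ct^d$ for $\xi\in U$ and $t>0$. For $\xi\in U$ and $0<h\le h_0$ there is $r_{\xi,h}\in V$ such that:
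\begin{enumerate}
\item[(a)] $\langle g_\xi,r_{\xi,h}\rangle=1$, and $|\langle g_\theta,r_{\xi,h}\rangle|\le C_A(1+\Delta(\theta,\xi)/h)^{-A}$ for all $\theta\in R$ and all $A\ge1$;
\item[(b)] if the points $\xi_i\in U$ are $h$-separated for $\Delta$, then $\sum_i\langle v,r_{\xi_i,h}\rangle^2\le Ch^{-2s}\|v\|^2$ for all $v\in V$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. It uses nearly orthogonal ridge functions, an idea of Makovoz~\cite{Mak} developed by Siegel and Xu~\cite{SX}. Our first lower bound is an averaged version of the Kolmogorov width bound in~\cite{SX}.

\begin{theorem}\label{thm:lower1}
Let $G\subset R$ be a deterministic or random set of at most $M$ points. There is $\xi\in R$, depending only on the law of $G$, such that with probability at least $1/2$
\[
\dist\big(g_\xi,\spn\{g_\theta:\theta\in G\}\big)\ge cM^{-\beta}.
\]
\end{theorem}

\begin{proof}
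Choose $4M$ points $\xi_i\in U$ that are $cM^{-1/d}$-separated, and let $h=c'M^{-1/d}$. Put $y(v)=(\langle v,r_{\xi_i,h}\rangle)_i$. By Lemma~\ref{lem:packet}(a) and Schur's test, the matrix $\Phi$ with columns $y(g_{\xi_i})$ is within $1/2$ of the identity if the constant $c'$ is small. The map $\Lambda=\Phi^{-1}y$ sends $g_{\xi_i}$ to the unit vector $\mathbf e_i$, and $\|\Lambda\|\le Ch^{-s}$ by Lemma~\ref{lem:packet}(b).

Let $W$ be the span in the statement and $P$ the orthogonal projection onto $\Lambda W$. Since $\sum_i|P\mathbf e_i|^2\le M$, at least half of the indices satisfy $|P\mathbf e_i|^2\le1/2$. For these, $\dist(g_{\xi_i},W)\ge ch^s$. Averaging over $G$, we find one index for which this happens with probability at least $1/2$.
\end{proof}

Take $E(v)=\frac12\|v-g_\xi\|^2$. With $M=N$, Theorem~\ref{thm:lower1} shows that a fixed dictionary needs $N\gtrsim n^{1+d/(2s)}$ to guarantee the rate $n^{-2\alpha}$. With $G=G_1\cup\dots\cup G_n$ and $M=nN$, it shows that the randomized OGA needs $N\gtrsim n^{d/(2s)}$. Thus the order in $n$ of~\eqref{eq:size} is exact when $2s<3d$.

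The other exponent comes from energies for which the useful neurons can only be found one after another. We adapt Nesterov's tridiagonal quadratic \cite[Section~2.1.2]{Nes}.

\begin{theorem}\label{thm:lower2}
Let $0<\delta<1/2$, let $n$ be sufficiently large depending on $\delta$, and let $n^{2\delta}\le N\le n$. There is a convex, $1$-smooth quadratic energy with a minimizer $u$, $\|u\|_{\KD}\le1$, for which the randomized OGA satisfies
\[
E(u_n)-E(u)\ge c\,(nN)^{-3/2-(1+\delta)\beta}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
We write $O(n^{-\infty})$ for quantities bounded by $C_{A,\delta}n^{-A}$ for every $A$.

\emph{The energy.} Let $K=\lceil C_3\sqrt{nN}\rceil$ with $C_3$ large, and fix disjoint closed subcubes $U_1,U_2$ of $U$. Choose $cK^{-1/d}$-separated points $\xi_1,\dots,\xi_K\in U_1$ and $cn^{-1/d}$-separated points $\xi_{K+1},\dots,\xi_{K+2n}\in U_2$. Let $W_i\subset R$ be the open $\Delta$-ball about $\xi_i$ whose radius is half the corresponding separation. These balls are disjoint for large $n$, and $\rho(W_i)\le C/K$ for $i\le K$. Put
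\[
h=K^{-(1+\delta)/d},\qquad\tilde h=n^{-(1+\delta)/d}.
\]
Let $y_i(v)=\langle v,r_{\xi_i,h}\rangle$ for $i\le K$ and $y_i(v)=\langle v,r_{\xi_i,\tilde h}\rangle$ for $i>K$, and put $\varphi_i(\theta)=y_i(g_\theta)$. By Lemma~\ref{lem:packet}(a), $|\varphi_i|\le C$, and $\varphi_i=O(n^{-\infty})$ outside $W_i$. For $i>K$, Lemmas~\ref{lem:local}(c) and~\ref{lem:packet}(b) show that the set $W_i'=\{|\varphi_i|>c_1\}\subset W_i$ has measure at least $c\tilde h^d=cn^{-1-\delta}$.

Define $E(v)=f(y(v))$, where
\[
f(y)=h^{2s}\Big[\Big(y_1-\frac1K\Big)^2+\sum_{i=1}^{K-1}(y_{i+1}-y_i)^2\Big]+\tilde h^{2s}\sum_{i>K}\Big(y_i-\frac1n\Big)^2 .
\]
By Lemma~\ref{lem:packet}(b), $E$ is $C$-smooth. The function $f$ vanishes at $y^*=(\frac1K,\dots,\frac1K,\frac1n,\dots,\frac1n)$, whose $\ell^1$ norm is $3$. The matrix $(\varphi_i(\xi_{i'}))$ differs from the identity by $O(n^{-\infty})$. Hence there is $u$ with $y(u)=y^*$ and $\|u\|_{\KD}\le4$. It suffices to prove the bound for this $E$ and then rescale as in Section~\ref{sec:greedy}.

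\emph{The iterates.} Consider index sets $I=\{1,\dots,p\}\cup I'$ with $0\le p<K$ and $I'\subset\{K+1,\dots,K+2n\}$. The minimizer $y^I$ of $f$ among vectors supported on $I$ has entries $\frac1K(1-\frac i{p+1})$ for $i\le p$ and $\frac1n$ for $i\in I'$. Therefore
\begin{equation}\label{eq:chain}
f(y^I)\ge\frac{h^{2s}}{K^2(p+1)}\ge h^{2s}K^{-3}.
\end{equation}
The gradient $\nabla f(y^I)$ has bounded entries. Its entry is $-2\tilde h^{2s}/n$ at each \emph{unused} index, meaning each $i>K$ outside $I'$. Its only other nonzero entry is at $p+1$.

Call the state after $j\le n$ iterations \emph{ordered} if, for some such $I$, the points $\theta_1,\dots,\theta_j$ lie one in each $W_i$, $i\in I$, and the point in $W_i$ satisfies $|\varphi_i|\ge\tilde h^{2s}n^{-2}$. The initial state is ordered. In an ordered state, $y(H_j)$ is the range of a matrix $X$ with columns $\mathbf e_i+O(n^{-\infty})$, $i\in I$. The Hessian $\mathsf H$ of $f$ has its spectrum in $[n^{-C},C]$, since the Hessian of the bracket has least eigenvalue at least $cK^{-2}$. Consequently
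\[
y(u_j)=X(X^{\mathsf T}\mathsf HX)^{-1}X^{\mathsf T}\mathsf Hy^*=y^I+O(n^{-\infty}),
\]
and
\begin{equation}\label{eq:Fchain}
\langle g_\theta,\nabla E(u_j)\rangle=\sum_i\partial_if(y^I)\,\varphi_i(\theta)+O(n^{-\infty}).
\end{equation}
These estimates are uniform over ordered states and over $\theta\in R$.

Suppose the state after $j<n$ iterations is ordered. At least $n$ indices are unused. Except with conditional probability $\exp(-cNn^{-\delta})$, some candidate lies in $W_i'$ for an unused $i$. By~\eqref{eq:Fchain}, the selected neuron then has correlation at least $c_1\tilde h^{2s}/n$ in modulus. By~\eqref{eq:Fchain} again, it lies in some $W_i$ with $i=p+1$ or $i$ unused, and there $|\varphi_i|\ge\tilde h^{2s}n^{-2}$ for large $n$. So the next state is ordered, unless $p$ reaches $K$.

In an ordered state, $p$ can increase only if a candidate falls in $W_{p+1}$, which has conditional probability at most $CN/K$. The expected number of such events in $n$ iterations is at most $CnN/K\le K/4$ if $C_3$ is large. Thus $p$ reaches $K$ with probability at most $1/4$. Also $n\exp(-cNn^{-\delta})\le1/4$ for large $n$. Hence the final state is ordered with probability at least $1/2$. In that case~\eqref{eq:chain} gives $E(u_n)-E(u)\ge\frac12K^{-3-2(1+\delta)\beta}$.
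\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\ge2$, $k\ge m$ and $\kappa'<\kappa$. If $1\le N=N(n)\le n^{\kappa'}$, then the randomized OGA satisfies
\[
n^{2\alpha}\sup_E\Ex[E(u_n)-E(u)]\to\infty\qquad(n\to\infty).
\]
The supremum is over convex $1$-smooth quadratic energies having a minimizer with $\|u\|_{\KD}\le1$.
\end{corollary}

\begin{proof}
For $\beta\le3/2$ this follows from Theorem~\ref{thm:lower1}. For $\beta>3/2$ we have $\kappa<1$ and $(1+\kappa)(3/2+\beta)=2\alpha$. Choose $\delta>0$ so small that $2\delta<d/(2s)$ and $(1+\kappa')(3/2+(1+\delta)\beta)<2\alpha$. Apply Theorem~\ref{thm:lower1} when $N<n^{2\delta}$, and Theorem~\ref{thm:lower2} otherwise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smooth convex energies and all $d\ge2$, $k\ge m$, the number $\kappa$ in~\eqref{eq:kappa} is the critical exponent for the dictionary size of the randomized OGA. For a fixed dictionary the critical exponent is the strictly larger number $1+d/(2s)$. This proves a worst-case advantage for the resampling proposed in~\cite{XX}.

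When $2s<3d$, the upper and lower bounds on $N$ agree up to constants, already for function approximation. When $2s=3d$ they differ by a factor $(\log n)^{2/3}$, and when $2s>3d$ by an arbitrarily small power of $n$. The energy in Theorem~\ref{thm:lower2} is not strongly convex. We do not know whether strong convexity lowers the exponent to $d/(2s)$ in the range $2s>3d$.

\appendix

\section{Construction of localized ridge functionals}\label{app}

We prove Lemma~\ref{lem:packet}. It suffices to consider integers $A$.

\emph{The cube $U$.} Fix $x^0\in\Omega$ and a nonnegative $\chi\in C_c^\infty(\Omega)$ that equals $1$ near $x^0$. The point $\xi^0=(\frac\pi2,\dots,\frac\pi2,-x^0_d)$ is interior to $R$. Its weight is $\mathbf e_d$, and its hyperplane passes through $x^0$. Each of $\pm\mathbf e_d$ has exactly one vector of hyperspherical coordinates, and the coordinate map is a local diffeomorphism there. A small cube $U$ about $\xi^0$ therefore has the stated metric properties. We may also assume that the integral of $\chi$ over the hyperplane of any $\xi\in U$ is at least $c$.

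\emph{An oscillatory integral.} Choose a real Schwartz function $W$ on $\R$ with $W(0)=1$ whose Fourier transform has compact support in $\R\setminus\{0\}$. Put $w=(-1)^{k+1}W^{(k+1)}/k!$. Then $\int_0^\infty t^kw(t)\,dt=1$, and $w=w_0$ has Schwartz antiderivatives $w_1,w_2,\dots$ of all orders.

Let $\theta,\xi\in R$ correspond to $(\omega,b)$ and $(\omega',b')$, and let $0<h\le1$. For fixed $\tilde\chi\in C_c^\infty(\Omega)$ and $i\ge0$, consider
\[
\mathcal I=\int\Psi(\omega\cdot x+b)\,\tilde\chi(x)\,w_i\Big(\frac{\omega'\cdot x+b'}h\Big)\,dx .
\]
We claim that
\begin{equation}\label{eq:osc}
|\mathcal I|\le C_A\Big(1+\frac{\Delta(\theta,\xi)}h\Big)^{-A}\times
\begin{cases}h^{k+1}&\text{if }\Psi=\sigma_k,\\ h&\text{if }\Psi=w_m(\cdot/h).\end{cases}
\end{equation}
Write $\omega'=a\omega+\zeta$ with $\zeta\perp\omega$. The factor $\Psi(\omega\cdot x+b)$ is constant in the direction of $\zeta$. Each integration by parts in that direction gains a factor $h/|\zeta|$, replaces $\tilde\chi$ by a directional derivative, and raises $i$ by one. Since $\Delta$ is bounded, this proves~\eqref{eq:osc} when $|\zeta|\ge1/2$.

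Let $|\zeta|<1/2$, so that $|a|>1/2$. Integrating by parts $A$ times if $|\zeta|>h$, we gain a factor $C_A(1+|\zeta|/h)^{-A}$ and are left with an integral of the same form. In it, substitute $x=y+(t-b)\omega$ with $y\perp\omega$. Then $y$ ranges over a bounded set, and
\[
\omega'\cdot x+b'=at+z,\qquad z=\zeta\cdot y+b'-ab .
\]
We estimate the integral in $t$ for fixed $y$. If $\Psi=\sigma_k$, it has the form $\int_0^\infty\Gamma(t)\,w_i((at+z)/h)\,dt$, where $\Gamma$ is $t^k$ times a smooth compactly supported function. We integrate by parts $k+1+A$ times. The first $k$ boundary terms vanish. The others are at most $C_Ah^{k+1}(1+|z|/h)^{-A}$, and so is the remainder, because $z$ is bounded. If $\Psi=w_m(\cdot/h)$, the integral in $t$ is at most $C_Ah(1+|z|/h)^{-A}$, because $1+|z|/h\le(1+|t|/h)(1+|at+z|/h)$.

Finally, $|\omega'-\operatorname{sgn}(a)\omega|\le2|\zeta|$ and $|b'-\operatorname{sgn}(a)b|\le|z|+C|\zeta|$. Hence $1+\Delta(\theta,\xi)/h\le C(1+|\zeta|/h)(1+|z|/h)$, and~\eqref{eq:osc} follows.

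\emph{Proof of (a).} For $\xi\in U$, let $\ell_\xi(v)=\int v\,\chi\,w((\omega'\cdot x+b')/h)\,dx$. Then
\[
\ell_\xi(g_\xi)=h^{k+1}\int_{y\perp\omega'}\int_0^\infty t^kw(t)\,\chi\big(y+(ht-b')\omega'\big)\,dt\,dy
=h^{k+1}\Big(\int_{y\perp\omega'}\chi(y-b'\omega')\,dy+O(h)\Big).
\]
This is at least $ch^{k+1}$ for $h\le h_0$, if $h_0$ is small. Let $r_{\xi,h}\in V$ represent the functional $\ell_\xi/\ell_\xi(g_\xi)$. Part (a) is now the first case of~\eqref{eq:osc}.

\emph{Proof of (b).} Choose $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ on the support of $\chi$, and put
\[
f_\xi=h^{-1/2}\chi_1\,w_m\big((\omega'\cdot x+b')/h\big).
\]
By the second case of~\eqref{eq:osc} with $A=d+1$ and Schur's test, the $L^2$ Gram matrix of the functions $f_{\xi_i}$ has norm at most $C$. Hence $\sum_i(\tilde v,f_{\xi_i})_{L^2}^2\le C\|\tilde v\|_{L^2}^2$ for all $\tilde v\in L^2(\Omega)$. Integrating by parts $m$ times along $\omega'$ gives
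\[
\ell_\xi(v)=(-1)^mh^{m+1/2}\big((\omega'\cdot\nabla)^m(\chi v),f_\xi\big)_{L^2}.
\]
Therefore $|\langle v,r_{\xi,h}\rangle|\le Ch^{-s}\sum_{|\mathbf a|=m}|(\partial^{\mathbf a}(\chi v),f_\xi)_{L^2}|$. Squaring and summing over $\xi=\xi_i$ proves (b). \qed

\end{document}
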